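# How Much Format Fits in a Linear Feed-Forward Layer? Length and Rank Limits for Random Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed output prefix has been reported to localize in the linear feed-forward layer (FFN) of a one-layer transformer, using one rank per token. We determine, up to constant factors, how long a typical prefix can be and how little rank it needs. Our FFN reads the sum of orthonormal embeddings of the last $w$ tokens, for fixed $w\ge2$. The prefix is a uniformly random string over $n$ tokens with no repeated $w$-gram, of length $n\log^2n\le L=o(n^2)$.

Although the FFN has $wn^2$ parameters on these tokens, its capacity is only $\Theta(n^{2-1/w})$. In the original model, $w=2$, a prefix of length $cn^{3/2}$ is exactly storable with limiting probability $e^{-c^4/4}$ when $c<1$. When $c>e$, all weights with a bounded value matrix give it exponentially small probability. The least rank that stores a typical storable prefix is $\Theta(L/n)$. Far above capacity, the FFN can still beat a fixed number of uniform distractors, while its best next-token accuracy tends to zero.

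## 1 Introduction

*Better Reasoning or Evaluation Bias?* (Anonymous, n.d.), our source paper, attributes the gains of rank-based pruning to the removal of output format. Its Theorem 1 treats a format consisting of a prefix of fixed length $L$. It states that training reaches weights with three properties:

- the prefix is emitted with its training frequency $\alpha$;
- the attention weights have bounded norm;
- the FFN is close to a sum of $L$ rank-one terms.

We ask for which longer prefixes such weights exist. A long prefix must reuse tokens, so the FFN has to use the previous-token embedding to tell their occurrences apart. For linear memories with random keys, capacity matches parameter count up to logarithms (Nichani et al., 2025; Barnfield et al., 2026). This suggests that a prefix over $n$ tokens could have length close to $n^2$.

We show that this prediction fails by a polynomial factor. The obstruction holds for all real weights, so it applies to every training or recovery method. Up to a constant multiple of the same length, we show that the prefix can be stored without any error.

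We prove three results for random prefixes with no repeated context and $n\log^2n\le L=o(n^2)$.

1. **Length.** Localization in a linear FFN is possible up to length $\Theta(n^{3/2})$ in the source model, and $\Theta(n^{2-1/w})$ with a fixed window of $w$ tokens. Below an explicit constant, we find the limiting probability of exact storage.
2. **Rank.** Rank $L$ can be lowered to $\Theta(L/n)$, and no further.
3. **Evaluation.** For $n^{2-1/w}\ll L\ll n^2$, the FFN alone can pass probability-based evaluation with uniform distractors. No choice of its weights passes generation-based evaluation.

## 2 Preliminaries

### 2.1 Model and Format

**Model.** We use the source architecture, which follows Bietti et al. (2023) and Chen et al. (2025), and allow a longer window. On input $u_{1:m}$, the representations and logits are

$$x_i=\sum_{j=1}^{w}E_j(u_{i+1-j}),\qquad \xi=W_UW_Fx_m+W_UW_V\bar x .$$

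Terms before the start of the input are omitted, and $\bar x$ is the attention-weighted average of $x_1,\dots,x_m$. The source paper has $w=2$.

**Format.** The prefix is $\tau=(\tau_1,\dots,\tau_L)\in\Sigma^L$, where $\Sigma$ is a set of $n$ tokens. Put $A_j(y,a)=W_U(y)^\top W_FE_j(a)$. The embeddings are orthonormal, so these tables can be chosen freely. At a position $t\in I=\{w+1,\dots,L\}$, the FFN gives token $y$ the score

$$s_t(y)=\sum_{j=1}^wA_j(y,\tau_{t-j}).$$

The tables *store* $\tau$ if $s_t(\tau_t)>s_t(y)$ for all $t\in I$ and $y\in\Sigma\setminus\{\tau_t\}$. Their *rank* is that of the $n\times wn$ matrix $[A_1|\cdots|A_w]$. This is the least rank of a $W_F$ that induces them.

The best loss and perplexity of the FFN are

$$\mathcal L^*(\tau)=\inf_A\sum_{t\in I}\log\sum_{y\in\Sigma}e^{s_t(y)-s_t(\tau_t)},\qquad \mathrm{PPL}^*(\tau)=e^{\mathcal L^*(\tau)/|I|}.$$

Thus $\mathcal L^*=0$ if $\tau$ is storable, and $\mathcal L^*\ge\log 2$ otherwise.

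**Typical prefixes.** A prefix is *admissible* if its substrings of length $w$ are distinct. This removes a trivial obstruction, since a stored prefix must become periodic once a context repeats. We draw $\tau$ uniformly from the admissible prefixes. Define the *load* $c$ and a constant $C_w$ by

$$c=\frac{L}{n^{2-1/w}},\qquad C_2=e,\qquad C_w=e(w+1)\quad(w\ge3).$$

### 2.2 Evaluation Protocols

We apply the source paper's three protocols to the prefix itself.

- **Probability-based evaluation** supplies the correct history and asks $\tau_t$ to outscore $K-1$ distractors drawn uniformly from $\Sigma\setminus\{\tau_t\}$.
- **Closed-form generation** supplies the correct history and asks $\tau_t$ to outscore every other token.
- **Free-form generation** samples from the model and asks for the whole prefix.

## 3 Capacity Analysis of Format Localization

### 3.1 Theoretical Analysis: The Longest Typical Format

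Assumptions (A1)–(A3) and all proofs are in Appendix A. "With high probability" means with probability tending to one over $\tau$.

**Theorem 1 (Format Capacity).** *Under (A1)–(A3), the following hold.*

(i) ***Exact storage.*** *If $c\to\gamma\in[0,1)$, then*

$$\mathbb P(\tau\text{ is storable})\longrightarrow\begin{cases}e^{-\gamma^4/4},&w=2,\\ 1,&w\ge3.\end{cases}$$

(ii) ***Failure of localization.*** *If $\liminf c>C_w$, there is a constant $\delta>0$ such that, with high probability, all weights $\theta$ and all prompts $z$ satisfy*

$$p_\theta(\tau\mid z)\le\exp\left(-\delta L\,e^{-\sqrt{2w}\,\|W_V\|_{\rm op}}\right).$$

(iii) ***Optimal perplexity.*** *With high probability, $\mathrm{PPL}^*\ge(1-o(1))(c/C_w)^w$. Conversely, $\mathbb E\,\mathrm{PPL}^*=O(1+c^w)$.*

A storable prefix can be emitted with probability arbitrarily close to $\alpha$ using $W_V=0$ (Lemma 1). In the source model with $L\ge2.72\,n^{3/2}$, part (ii) shows that emitting a typical prefix with any constant probability requires

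$$\|W_V\|_{\rm op}\ge\tfrac12\log L-O(1).$$

Format compliance and bounded attention, two conclusions of the source theorem, are then incompatible.

### 3.2 What Limits Storage

**Q1. What is the first obstruction?** For $w=2$, call four disjoint substrings

$$a\,b\,y,\qquad a\,b'\,y',\qquad a'\,b\,y',\qquad a'\,b'\,y \tag{1}$$

on six distinct tokens a *square*. They ask an additive model to compute XOR. Their four margins between $y$ and $y'$ sum to zero for all tables, so a prefix containing a square is not storable. One admissible example has twelve tokens:

`( x ) [ z ) ( z ] [ x ]`

We prove that for $\gamma<1$, with high probability, storage fails only if there is a square. The number of squares is asymptotically Poisson with mean $\gamma^4/4$. The limit $e^{-\gamma^4/4}$ is always positive, so part (ii) shows that this law breaks down at some load in $[1,e]$.

**Q2. Can special prefixes be longer?** Yes. Take two disjoint cycles of $m$ and $m+1$ tokens and interleave them. Each token is determined by the token two places earlier. By the Chinese remainder theorem, no bigram repeats within length $2m(m+1)$. This gives storable admissible prefixes of length $(\tfrac12-o(1))n^2$, so the restriction to typical prefixes is necessary.

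**Q3. How much rank does a format need?**

**Theorem 2 (Format Rank).** *Under (A1)–(A3), the following hold.*

(i) *Any storable prefix in which each token occurs at most $\Delta$ times is storable at rank at most $2\Delta+1$. With high probability, one may take $\Delta\le3L/n$.*

(ii) *With high probability, no tables of rank at most $L/\big(2(w+1)(w+2)n\big)$ store $\tau$.*

In the source model, a typical storable prefix therefore needs only $O(\sqrt n)$ of the $n$ available ranks, even at capacity.

## 4 Consequences for Evaluation

### 4.1 Capacity Depends on the Protocol

**Theorem 3 (Protocol Gap).** *Assume (A1)–(A3) and $W_V=0$. With high probability, both statements hold.*

(i) *Some tables have probability-based accuracy at least $1-3KL/n^2$ at every position of $I$.*

(ii) *All tables have closed-form accuracy $O(c^{-w/(w+1)})$, averaged over $I$.*

Take $w=2$, fixed $K$, and $n^{3/2}\ll L\ll n^2$. Probability-based accuracy can tend to one. Closed-form accuracy tends to zero for all weights, and Theorem 1(ii) makes free-form success exponentially unlikely.

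The source paper largely closes such gaps by self-distillation. This gap cannot be closed by any retraining of the FFN alone.

### 4.2 Connection to Previous Analyses

**Associative memories.** For independent Gaussian keys and targets, Barnfield et al. (2026) prove that a $d\times d$ memory stores $L$ associations at the threshold $d^2=2L\log L$; see also Giorlandino et al. (2026). They show that a ranking criterion removes the logarithm. With additive token keys, we find that both the capacity deficit and the protocol gap are polynomial.

The construction in Theorem 1(iii) is the clipped Hebbian rule of Willshaw et al. (1969). Its usual false-positive estimate already suggests the scale $n^{2-1/w}$. Our contribution is that no real weights improve this scale, and that suitable weights reach it with no false positives.

**Reconstruction from projections.** The exponent $3/2$ has precedent. Bresler et al. (2025) prove that it is the threshold exponent for recovering a random 3-uniform hypergraph from its pair counts. Petra and Schnörr (2012) study sparse arrays observed through three projections and identify the four-point obstruction (1).

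Our problem concerns separability of overlapping, dependent substrings. We treat every fixed $w$ and obtain a limit law at the critical scale. Our exploration is related to the component-growing argument of Bresler et al. (2024), although most of our steps gain only a constant factor.

**Other tools.** The converse uses the sufficient-statistic counting of Chow (1961) and Shtarkov (1987). Theorem 2 adapts the polynomial and sign-counting methods of Alon et al. (1985). Zucchet et al. (2026) prove a related bound: dimension $2k$ is necessary and sufficient for a softmax to represent, in the limit, all uniform distributions on $k$ tokens.

## 5 Conclusions

For typical prefixes in the source model, format localization is possible up to length of order $n^{3/2}$, with optimal rank of order $L/n$. Longer formats require attention weights that grow with the length. A fixed longer window raises the exponent to $2-1/w$, which remains below the parameter count. Ranking against a few random candidates does not detect this limit.

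## Limitations

We treat a linear FFN with orthonormal additive embeddings. The positive results prove that weights exist, but do not bound their norm or show that joint training or SVD truncation finds them. When $W_V\ne0$, our lower bound concerns sampling probabilities and does not cover greedy decoding. The limiting storage probability for loads between $1$ and $C_w$ remains open.

## References

N. Alon, P. Frankl, and V. Rödl. 1985. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.

Anonymous. n.d. Better reasoning or evaluation bias? Rethinking rank-based and layer-wise LLM pruning. ACL submission.

N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. 2026. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189.

A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, and L. Bottou. 2023. Birth of a transformer: A memory viewpoint. *NeurIPS*.

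G. Bresler, C. Guo, and Y. Polyanskiy. 2024. Thresholds for reconstruction of random hypergraphs from graph projections. *COLT*.

G. Bresler, C. Guo, Y. Polyanskiy, and A. Yao. 2025. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

L. Chen, J. Bruna, and A. Bietti. 2025. Distributional associations vs in-context reasoning: A study of feed-forward and attention layers. *ICLR*.

C. K. Chow. 1961. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*.

A. Giorlandino, S. Goldt, and A. Maillard. 2026. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795.

B. Haeupler, B. Saha, and A. Srinivasan. 2011. New constructive aspects of the Lovász local lemma. *Journal of the ACM*, 58(6).

E. Nichani, J. D. Lee, and A. Bietti. 2025. Understanding factual recall in transformers via associative memories. *ICLR*.

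S. Petra and C. Schnörr. 2012. Average case recovery analysis of tomographic compressive sensing. arXiv:1208.5894.

Y. M. Shtarkov. 1987. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3).

H. E. Warren. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133.

D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins. 1969. Non-holographic associative memory. *Nature*, 222.

N. Zucchet, H. D. Lee, and S. Linderman. 2026. Language models suffer from a curse of ambiguity. arXiv:2608.15448.

## A Theoretical Details and Proofs

**Standing Assumptions**

(A1) **Embeddings.** The vectors $E_j(a)$ are orthonormal, and so are the rows of $W_U$. The vocabulary contains $\Sigma$ and at least two further tokens, a query $q$ and an answer $\bar y$.

(A2) **Scaling.** The window $w\ge2$ is fixed, $n\to\infty$, and $n\log^2n\le L=o(n^2)$. Implicit constants may depend on $w$.

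(A3) **Prefix.** Under $\mathbb P$, the prefix is uniform among admissible strings.

We write $\mathbb P_0$ for the uniform law on all of $\Sigma^L$.

**Ghosts.** Call the indices $1,\dots,L$ *sites*. The *window* $t\in I$ consists of its *context sites* $t-w,\dots,t-1$ and its *label site* $t$. A *ghost* at $t$ is a token $y\ne\tau_t$ with *witnesses* $t_1,\dots,t_w\in I$ such that

$$\tau_{t_j}=y,\qquad \tau_{t_j-j}=\tau_{t-j}\qquad(1\le j\le w). \tag{2}$$

No witness equals $t$. In an admissible string, at least two witnesses are distinct, since otherwise the context of $t$ would repeat. A *core* is a nonempty set of windows, each having a ghost whose witnesses lie in the set.

**Patterns.** For a list of distinct windows, let $U$ be the union of their sites. A *cluster* is a connected component of the list under overlap of windows. Define

$$g=\#\text{clusters},\qquad r=|U|-\#\{\text{distinct tokens on }U\},\qquad \Phi=(2-1/w)g-r.$$

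Note that $w\Phi$ is an integer.

The *pattern* of the list records its clusters, the offsets within each cluster, and which sites carry equal tokens. A site is *private* if its token occurs nowhere else on $U$. A list is *paired* if $w=2$, its windows are disjoint, and each of its tokens occurs exactly twice on $U$.

A *step* at a listed window appends the unlisted witnesses of one of its ghosts, in order of $j$. The step is *fresh* if it adds $w$ windows, each forming its own cluster, and creates no token equalities beyond those implied by (2). A fresh step raises $g$ by $w$ and $r$ by $2w-1$, so it preserves $\Phi$.

### A.1 Auxiliary Lemmas

**Lemma 1 (Reduction to the FFN).**

(a) *All weights and prompts satisfy $-\log p_\theta(\tau\mid z)\ge e^{-\sqrt{2w}\|W_V\|_{\rm op}}\mathcal L^*(\tau)$.*

(b) *If $\tau$ is storable and $\alpha\in(0,1)$, weights with $W_V=0$ can make $p_\theta(\tau\mid z)$ arbitrarily close to $\alpha$, uniformly over prompts that end in $q$ and contain no other $q$.*

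**Lemma 2 (Conditioning).** *There is $\varepsilon=o(1)$ such that $\mathbb P(F)\le e^{\varepsilon|U|}\mathbb P_0(F)$ for every event $F$ determined by a set of sites $U$. If $w=2$, $|U|=O(1)$, and an assignment $\sigma$ on $U$ repeats no bigram, then, uniformly,*

$$\mathbb P(\tau_U=\sigma)=(1+o(1))n^{-|U|}.$$

**Lemma 3 (Cost of a Step).** *Suppose a step creates $h$ clusters containing no old window and increases $r$ by $R$. Then $h\le w$, the count $g$ increases by at most $h$, and*

$$R\ge2h\qquad\text{or}\qquad R\ge w+h-1.$$

*If the extended window has a private context site, then the step is fresh or lowers $\Phi$ by at least $1/w$.*

**Lemma 4 (Cores Are Rare).** *Suppose $c\le\bar c$ for a constant $\bar c\in(0,1)$. If $w\ge3$, a core exists with probability $O(n^{-1/w})$. If $w=2$, the same bound holds for the event that there is a core but no square.*

**Lemma 5 (Counting Squares).** *If $w=2$ and $c\to\gamma<\infty$, the number of squares converges in law to a Poisson variable with mean $\gamma^4/4$.*

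**Lemma 6 (Counting Likelihoods).** *For $S\subseteq I$ with $|S|=m\ge1$, put*

$$\Lambda_S=\sup_A\prod_{t\in S}\frac{e^{s_t(\tau_t)}}{\sum_{y\in\Sigma}e^{s_t(y)}}.$$

*If the windows of $S$ are disjoint, or if $w=2$ and $S=I$, then, uniformly,*

$$\mathbb E\Lambda_S\le\left[\frac1n\left(\frac{(e+o(1))n^2}{m}\right)^{w}\right]^m .$$

### A.2 Proofs

**Proof of Lemma 1.** (a) Since $\|\bar x\|\le\sqrt w$, attention changes a difference of two logits by at most $\sqrt{2w}\|W_V\|_{\rm op}$. Put

$$\eta=e^{-\sqrt{2w}\|W_V\|_{\rm op}},\qquad v_t=\sum_{y\in\Sigma\setminus\{\tau_t\}}e^{s_t(y)-s_t(\tau_t)}.$$

The model's loss at $t$ is at least $\log(1+\eta v_t)$. By concavity, this is at least $\eta\log(1+v_t)$. Sum over $t\in I$.

(b) Scale storing tables until their loss is small, and extend them by zero to the whole vocabulary. Then make four changes:

- Set $A_j(\bar y,a)=A_j(\tau_1,a)$ for $j\ge2$ and $a\ne q$.
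- Add $M$ to $A_1(y,a)$ for all $y,a\in\Sigma$.
- Set $A_j(\tau_j,q)=M$ for $2\le j\le w$.
- Set $A_1(\tau_1,q)=M+\log\alpha$ and $A_1(\bar y,q)=M+\log(1-\alpha)$.

As $M\to\infty$, the probability of $\tau_1$ tends to $\alpha$, and those of $\tau_2,\dots,\tau_w$ tend to one. The remaining loss tends to that of the scaled tables. ∎

**Proof of Lemma 2.** We use the following form of the local lemma (Haeupler et al., 2011). Consider bad events determined by independent variables, each sharing variables with at most $D$ others. Suppose each has probability at most $x(1-x)^D$, where $0<x<1$. Then conditioning on no bad event multiplies the probability of any event $F$ by at most $(1-x)^{-D_F}$, where $D_F$ counts the bad events sharing a variable with $F$.

Let a bad event be the equality of the $w$-grams at two given positions. It has probability $n^{-w}$, even if they overlap. Each site belongs to at most $wL$ bad events. Since $L=o(n^w)$, we may take $D=2w^2L$ and $x=2n^{-w}$. This proves the first claim with $\varepsilon=-wL\log(1-x)$. The same bound holds when we condition on avoiding only a subfamily of bad events.

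For the second claim, let $G$ be the event that no bad event disjoint from $U$ occurs. It is independent of $\tau_U$ and is implied by admissibility. Hence

$$\mathbb P(\tau_U=\sigma)\ge n^{-|U|}\,\mathbb P_0(\text{admissible}\mid G,\ \tau_U=\sigma).$$

Substitute $\sigma$ into the bad events that meet $U$. For $O(L)$ of them, one bigram avoids $U$, and each has probability $n^{-2}$. The other $O(1)$ events each have probability at most $1/n$. Conditioning on $G$ multiplies these bounds by at most $e^{4\varepsilon}$. Their sum is $o(1)$, as required. ∎

**Proof of Lemma 3.** The bounds on $h$ and $g$ are immediate. Let $y$ be the ghost. The number $R$ equals the number of new sites minus the number of new tokens. Each of the $h$ clusters contains a witness $t_j$, whose site $t_j-j$ is new and carries an old token.

If $y$ is old, the label site of that witness also carries an old token. Thus $R\ge2h$.

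If $y$ is new, let $i\ge h$ be the number of distinct witnesses. Their label sites are new and contribute a further $i-1$ to $R$. If $i>h$, this gives $R\ge2h$. If $i=h$, each witness forms its own cluster. The $w$ sites $t_j-j$ are then distinct and new, so $R\ge w+h-1$.

Now suppose $t-j$ is private. Then $t_j-j$ is a new site with an old token, so $R\ge1$. When $R\ge2h$, the change in $\Phi$ is at most

$$(2-1/w)h-\max(2h,1)<0.$$

In the remaining case it is at most

$$(2-1/w)h-R\le-(1-1/w)(w-h)\le0.$$

The change is zero only if $h=w$ and $R=2w-1$, which is a fresh step. A negative change is at most $-1/w$, since $w\Phi$ is an integer. ∎

**Proof of Lemma 4.**

*Step 1: two facts about patterns.* A pattern has at most $L^g$ placements. For each placement, its equalities have $\mathbb P_0$-probability $n^{-r}$. By Lemma 2,

$$\mathbb E\,\#\{\text{lists with this pattern}\}\le L^gn^{-r}e^{\varepsilon|U|}=c^{\,g}n^{\Phi}e^{\varepsilon|U|}. \tag{3}$$

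If a nonempty list has no private site, then $r\ge|U|/2\ge(w+1)g/2$. It follows that $\Phi\le-(w-1)(w-2)g/(2w)$. Examining the equality case gives

$$\text{no private site}\quad\Longrightarrow\quad\Phi<0\ \text{ or the list is paired}. \tag{4}$$

*Step 2: exploring a core.* For each window of a core, fix one ghost and its witnesses in the core. Start with the list of distinct witnesses of one of these ghosts. While $\Phi\ge0$, apply the following rules.

1. If some listed window has a private context site, take a step at the first such window.
2. Otherwise, if some listed window has an unlisted witness, take a step there. Call this step *special*.
3. Otherwise, stop.

Each step adds a window, so the process ends. No label site is ever private, because all witnesses of a ghost are listed together and at least two are distinct. By (4), rules 2 and 3 therefore apply only to paired lists.

There is at most one special step. It adds a window containing a token that already occurred twice. The new window either overlaps an old one or gives that token a third site. In both cases, no later list is paired.

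*Step 3: rule 3 produces a square.* Here the list is paired and contains all its chosen witnesses. Let a listed window $t$ read $aby$, with ghost $y'$. Its witnesses $t_1$ and $t_2$ read $a'by'$ and $ab'y'$ for some $a',b'$.

Since $b$ occurs only twice, the lag-1 witness of $t_1$ is $t$. The ghost of $t_1$ is therefore $y$. Its lag-2 witness is a window other than $t$ that begins with $a'$ and ends with $y$.

Likewise, the lag-2 witness of $t_2$ is $t$. Its lag-1 witness is a window other than $t$ that ends with $b'y$.

Since $y$ occurs only twice, these two further windows coincide and read $a'b'y$. The four windows are disjoint, and pairing makes the six tokens distinct. They form a square.

*Step 4: counting the other outcomes.* In every other case, the final list has $\Phi\le-1/w$. Initially $\Phi<2w$, and the special step raises it by less than $2w$. By Lemma 3, there are at most $J=4w^2+2$ non-fresh steps.

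Suppose there are $k$ fresh steps. Then $|U|\le w(w+1)(k+J+1)$. A new window meets at most two existing clusters, since clusters are disjoint intervals of at least $w+1$ sites. A non-fresh step thus lowers $g$ by at most $w$, and so $g\ge w(k-J)$.

Only $(k+2)^{O(1)}$ final patterns are possible:

- There are $O(1)$ initial patterns.
- A fresh step under rule 1 has a unique outcome, because the current pattern determines which window is extended.
- There are at most $J+1$ other steps. Each is described by its time and by the site and token coincidences of at most $w(w+1)$ added sites. Each description has $(k+2)^{O(1)}$ possibilities.

By (3), the probability that any such final pattern occurs is at most

$$n^{-1/w}\sum_{k\ge0}(k+2)^{O(1)}\,\bar c^{\,w(k-J)}\,e^{\varepsilon w(w+1)(k+J+1)}=O(n^{-1/w}).$$

The series is bounded because $\bar c<1$ and $\varepsilon\to0$. ∎

**Proof of Lemma 5.** Fix $k$ and count ordered $k$-tuples of distinct squares. Their union has no private site. There are $O_k(1)$ possible patterns, and each union arises from $O_k(1)$ tuples. By (3) and (4), unions that are not paired contribute $o(1)$ in expectation.

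In a paired union, two squares that share a token share a window. The three tokens of that window determine the other three windows, so the squares coincide. Thus the remaining tuples use $4k$ disjoint windows and $6k$ distinct tokens.

Each square can be written in the order (1) in exactly four ways. Placements with adjacent windows form an $O(1/L)$ fraction of all placements and are negligible by Lemma 2. For the other placements, the assigned tokens repeat no bigram. Lemma 2 therefore gives the $k$th factorial moment as

$$(1+o(1))\,4^{-k}L^{4k}\,n^{6k}\,n^{-12k}+o(1)\longrightarrow(\gamma^4/4)^k.$$

These are the factorial moments of the stated Poisson law. ∎

**Proof of Lemma 6.** The number of $n\times n$ nonnegative integer tables with total $m\le L$ is at most

$$B=\binom{n^2+m}{m}\le\left(\frac{(e+o(1))n^2}{m}\right)^m.$$

Suppose the windows are disjoint. Under $\mathbb P_0$, condition on their contexts, so that the $m$ labels are independent and uniform. Group the labelings by the $w$ tables that count the pairs $(\tau_t,\tau_{t-j})$ over $t\in S$.

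For every $A$, labelings in the same group have equal likelihood, and these likelihoods sum to at most one. Hence the values of $\Lambda_S$ sum to at most one over each group. This gives $\mathbb E_0\Lambda_S\le n^{-m}B^w$.

Now let $w=2$ and $S=I$. Group whole strings by the two count tables, the first two tokens and the last two tokens. These data determine the product of the softmax numerators. They also determine the multiset of contexts, because contexts are bigrams, and hence the product of the denominators.

Strings in a group again have equal likelihoods. These sum to at most one, since the strings share their first two tokens. Thus

$$\mathbb E_0\Lambda_I\le n^{4-L}B^2=n^2\cdot n^{-m}B^2,$$

and $n^{2/m}=1+o(1)$.

In both cases, $\Lambda_S$ depends on at most $(w+1)m$ sites. By Lemma 2, passing to $\mathbb P$ costs a factor $(1+o(1))^m$. ∎

**Proof of Theorem 1.**

*Part (i).* Suppose $\tau$ is not storable. Gordan's theorem of the alternative gives weights $\mu_{t,y}\ge0$, not all zero, with

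$$\sum_{t\in I}\sum_{y\ne\tau_t}\mu_{t,y}\big(s_t(\tau_t)-s_t(y)\big)=0\quad\text{for all }A.$$

Let $Q$ be the set of windows that carry positive weight. If $\mu_{t,y}>0$, each variable $A_j(y,\tau_{t-j})$ appears with a negative sign. To cancel, it must appear in $s_{t_j}(\tau_{t_j})$ for some $t_j\in Q$. This is (2), so $Q$ is a core.

Lemma 4 now proves the case $w\ge3$. For $w=2$, a square prevents storage, so Lemmas 4 and 5 give

$$\mathbb P(\text{storable})=\mathbb P(\text{no square})-o(1)\longrightarrow e^{-\gamma^4/4}.$$

*Part (iii), lower bound.* If $w=2$, take $S=I$. Otherwise, split $I$ into its residue classes $S$ modulo $w+1$. In either case, Lemma 6 gives

$$\mathbb E\Lambda_S\le\big((1+o(1))C_w/c\big)^{w|S|}.$$

By Markov's inequality, with high probability every $\Lambda_S$ is at most $e^{\sqrt L}$ times this bound. Since $e^{-\mathcal L^*}\le\prod_S\Lambda_S$,

$$\mathcal L^*\ge|I|\,\big(w\log(c/C_w)-o(1)\big). \tag{5}$$

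*Part (iii), upper bound.* Set $A_j(y,a)=0$ if $(\tau_t,\tau_{t-j})=(y,a)$ for some $t\in I$, and $A_j(y,a)=-M$ otherwise. As $M\to\infty$, the loss at $t$ tends to $\log(1+G_t)$, where $G_t$ counts the ghost tokens at $t$. The arithmetic–geometric mean inequality gives

$$\mathrm{PPL}^*\le1+\frac1{|I|}\sum_tG_t.$$

Each pair of a window and a ghost yields a distinct list, obtained by one step from a one-window list. Such lists have $O(1)$ patterns. By (3), each pattern contributes $O(L^{1+h}n^{-R})$ in expectation. In the two cases of Lemma 3, respectively,

$$L^hn^{-R}\le(L/n^2)^h\le1,\qquad L^hn^{-R}\le(L/n)^w\,n^{1-w}=c^w.$$

Hence $\mathbb E\sum_tG_t=O(L(1+c^w))$.

*Part (ii).* By (5), $\mathcal L^*\ge\delta L$ with high probability, for some constant $\delta>0$. Apply Lemma 1(a). ∎

**Proof of Theorem 2.** (i) Identify $\Sigma$ with $\{1,\dots,n\}$, and let $A$ store $\tau$. The set $Y_{j,a}=\{\tau_t:t\in I,\ \tau_{t-j}=a\}$ has at most $\Delta$ elements. Choose a polynomial $f_{j,a}$ of degree below $\Delta$ that agrees with $A_j(\cdot,a)$ on this set, and put

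$$A'_j(y,a)=f_{j,a}(y)-M\prod_{b\in Y_{j,a}}(y-b)^2.$$

For large $M$, we have $A'\le A$ entrywise, with equality on every entry used by a correct score. Thus $A'$ stores $\tau$. Its columns are polynomials in $y$ of degree at most $2\Delta$, so its rank is at most $2\Delta+1$.

By Lemma 2, the probability that some token occurs at least $k=\lceil3L/n\rceil$ times is at most

$$n\binom Lk\left(\frac{e^\varepsilon}{n}\right)^k\le n\left(\frac{e^{1+\varepsilon}}3\right)^k.$$

This tends to zero because $k\ge3\log^2n$.

(ii) Let $k=\lfloor L/(2(w+1)(w+2)n)\rfloor$. A matrix of tables with rank at most $k$ is a product of two factors with $p=k(w+1)n$ entries in total. The score differences, over all contexts and all pairs of labels, are $m=n^w\binom n2$ nonzero quadratic polynomials in these entries. A small perturbation of the factors makes all their values nonzero and preserves storage.

Warren (1968) shows that $m\ge p$ real polynomials of degree at most $D$ in $p$ variables have at most $(4eDm/p)^p$ strict sign vectors. For large $n$, this is at most $n^{(w+2)p}\le n^{L/2}$ here.

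A sign vector and the first $w$ tokens determine the stored string. By Lemma 2, the probability of storage at rank at most $k$ is therefore at most $e^{\varepsilon L}n^{w-L/2}=o(1)$. ∎

**Proof of Theorem 3.** (i) Let $A_1(y,a)=1$ if the bigram $ay$ occurs in $\tau$, and let all other entries be zero. The correct token always has score one. At most $\Delta-1$ other tokens tie with it, where $\Delta\le3L/n$ with high probability. The chance of drawing a tying distractor is at most

$$\frac{(K-1)(\Delta-1)}{n-1}\le\frac{3KL}{n^2}.$$

(ii) Put $a=4c^{-w/(w+1)}$ and $m=\lceil aL\rceil$. We may assume $a<1$. Since $c\le n^{1/w}$, we have $m\to\infty$.

If some tables are correct at more than $(w+1)aL$ positions, then one residue class modulo $w+1$ contains a set $S$ of $m$ correct positions. These windows are disjoint, and scaling the tables shows that $\Lambda_S=1$. By Lemma 6 and a union bound, for large $n$ this has probability at most

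$$\left[\frac{eL}{m}\cdot\frac1n\left(\frac{3n^2}{m}\right)^w\right]^m\le\left[\frac{e\,3^w}{a^{w+1}c^w}\right]^m=\left[\frac{e\,3^w}{4^{w+1}}\right]^m\le2^{-m}.$$

With high probability, all tables therefore have closed-form accuracy at most $(w+1)aL/|I|=O(c^{-w/(w+1)})$. ∎
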